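# Any-Variate Transformers and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters an any-variate transformer needs to fit an autoregression in context. Consider $d$ variates, lag $q$ and length $T$, with $T/q=d^{\nu+o(1)}$. We study the forecast of $k\ge d$ gradient steps, and the Bayes forecast when the scale of the coefficients is unknown. If the lag is small or the series is long enough, and $\log k=d^{o(1)}$, the smallest architecture with zero approximation error for either forecast has
$$d^{\,\omega(\nu)-1-\nu+o(1)}$$
parameters. Here $\omega(\nu)$ is the exponent of multiplying a $d\times d^\nu$ matrix by a $d^\nu\times d$ matrix. This size is at most $d^{1/(4\nu)+o(1)}$, whereas earlier constructions use at least $(dq)^2$ parameters. Both bounds hold for ReLU and softmax attention. The lower bound allows any depth, bidirectional attention, and unbounded weights and precision.

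## 1 Introduction

A time series foundation model must handle series with many variates. MOIRAI (Woo et al., 2024) does so by flattening all variates into one token sequence. Wu et al. (2025) show that such a model can fit an $\mathtt{AR}_d(q)$ process by in-context gradient descent. Their transformer has width above $dq$ and spends one layer on each step. For condition number $\kappa$ and accuracy $\epsilon$, it therefore has at least order $(dq)^2\kappa\log(1/\epsilon)$ parameters. We ask how far this count can be reduced.

The answer rests on two observations. Flattening supplies $dT$ tokens, which can serve as $dT$ processors, so no token has to hold a whole feature vector. On the other hand, although attention couples all pairs of tokens, its low-order derivatives contain only a few multiplications per token. The optimal size turns out to be the cost of computing the sample autocovariances, divided by the number of tokens.

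We make three contributions.

- **Construction.** A transformer with one head and constant width reproduces $k$ gradient steps with $d^{1/(4\nu)+o(1)}\log k$ parameters, for small lags or long series. This is fewer parameters than variates. A similar construction gives the Bayes forecast.
- **A lower-bound method for deep transformers.** Suppose a function is approximated arbitrarily well by transformers with $N$ tokens, $L$ layers, $M$ heads and width $D$. We show that its third derivative has border rank $O(NLMD^2)$.
- **A matching lower bound.** The third derivative of a single scalar forecast contains $q$ independent rectangular matrix products. Any polynomial saving over our construction would therefore give faster matrix multiplication.

**Organization.** Section 2 defines the model and the forecasts. Section 3 gives the construction, Section 4 gives the lower bound, and Section 5 discusses limitations. Related work, cited facts and proofs are in the appendices.

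**Notations.** Write $[n]=\{1,\dots,n\}$. The rank $R$ of a trilinear form is the least number of products of three linear forms that sum to it. Its border rank $\underline R$ is the least $r$ such that it is a limit of complex forms of rank at most $r$. The form $\langle m,n,m\rangle$ is $\operatorname{tr}(UVW)$, with $U,V,W$ of shapes $m\times n$, $n\times m$ and $m\times m$. The sum of $q$ copies on disjoint variables is $q\odot\langle m,n,m\rangle$. We set
$$\omega(\nu)=\lim_{a\to\infty}\log_a R(\langle a,\lceil a^\nu\rceil,a\rangle),\qquad \omega=\omega(1),\qquad \mu(\nu)=\omega(\nu)-1-\nu .$$
For $\nu\ge1$, it is known that $0\le\mu(\nu)\le 1/(4\nu)$ (Fact B.2).

## 2 Problem Setup

### 2.1 Transformers

The input is a series $z=(x_t^j)\in\mathbb R^{d\times T}$. The any-variate encoding has $N=dT$ tokens. The token of $x^j_t$ starts as $(x_t^j,t,j,1,0,\dots,0)\in\mathbb R^D$. We store the time and variate indices as integers, whereas Wu et al. use one-hot vectors. Our lower bound covers both.

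**Definition 2.1 (Any-variate transformer).** Each of $L$ layers applies
$$h_i\leftarrow h_i+\sum_{m=1}^M\sum_{i'}a^m_{ii'}V_mh_{i'},\qquad\text{then}\qquad h_i\leftarrow h_i+W_2\,\mathrm{ReLU}(W_1h_i),$$
where $W_1$ has $D'$ rows. The score of $(i,i')$ in head $m$ is $\langle Q_mh_i,K_mh_{i'}\rangle$ plus a bias. The bias is $u^1_m$ within a variate and $u_m^2$ across variates. The weights $a^m_{ii'}$ are either the ReLU of the scores or their softmax over $i'$. The output $f_\theta(z)$ is obtained by applying a *readout* to the first token.

The readout is an *elementary program*: a straight-line program that uses real constants and $+,-,\times,\div,\exp,\log,\mathrm{ReLU}$. Undefined operations return $0$. For gradient descent, our readout only selects and clips a coordinate, as in Wu et al. Their normalizing factors $1/N$ are absorbed into $V_m$.

An *architecture* fixes everything except the real weights and constants $\theta$. Its *size* is $L(MD^2+DD')$ plus the length of the readout. The first term is the parameter count in the pretraining bound of Wu et al.

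### 2.2 Data Generation

Put $x_t^j=0$ for $t\notin[T]$. Let $p=dq$ and $\phi_t=(x^j_{t-i})_{j\in[d],i\in[q]}\in\mathbb R^p$. Let $X$ have rows $\phi_1,\dots,\phi_T$, and set
$$y=(x^1_t)_{t\in[T]},\qquad A=X^\top X,\qquad g=X^\top y,\qquad \phi=\phi_{T+1}.$$
Thus we pad with zeros where Wu et al. pad periodically.

Let $\pi$ be a distribution on $(0,\infty)$ with a fixed finite number of atoms, at least two. Draw $\gamma\sim\pi$ and $\beta\sim N(0,\gamma I_p)$. The covariates $x_t^j$, $j\ge2$, and the noises $\epsilon_t$ are independent standard Gaussians. The target series is $x^1_t=\langle\beta,\phi_t\rangle+\epsilon_t$, and the label is $\langle\beta,\phi\rangle+\epsilon_{T+1}$. The law of $z$ has a positive continuous density.

**Gradient descent.** After $k$ least squares gradient steps of size $\eta>0$ from zero, the forecast is
$$F_k=\phi^\top P(A)g,\qquad P(\lambda)=\eta\sum_{i=0}^{k-1}(1-\eta\lambda)^i. \tag{1}$$
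This is the forecast that the transformer of Wu et al. is designed to compute.

**Bayes forecast.** The likelihood of $\beta$ is proportional to $\exp(g^\top\beta-\beta^\top A\beta/2)$. Hence the squared pretraining loss is minimized by
$$F_\star=\frac{\sum_\gamma\pi_\gamma Z_\gamma\,\phi^\top G_\gamma^{-1}g}{\sum_\gamma\pi_\gamma Z_\gamma},\qquad G_\gamma=A+\gamma^{-1}I,\qquad Z_\gamma=\frac{\exp(g^\top G_\gamma^{-1}g/2)}{\det(I+\gamma A)^{1/2}}. \tag{2}$$

**Definition 2.2.** An architecture *attains* $F$ if $\inf_\theta\mathbb E(f_\theta-F)^2=0$. For a fixed attention type, $S(F)$ is the least size of an architecture that attains $F$.

Attaining $F_\star$ means that the infimum of the population pretraining loss equals the Bayes risk. Asymptotic statements use the following regime.

**Assumption 2.3.** We have $d\to\infty$, $T\ge12dq^2$, and $T/q=d^{\nu+o(1)}$ for a fixed $\nu\ge1$.

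## 3 Approximation

### 3.1 Warm Up: Tokens as Processors

Consider $N$ processors numbered $0,\dots,N-1$. Each has a constant number of real registers and starts with its own number and one entry of $z$. A *program* is a fixed list of instructions, each executed by all processors at once. An instruction writes one of the following to a register:

1. an affine function of the processor's registers, or the ReLU of one register;
2. the product of two of its registers;
3. a given register of the processor whose number is held in a given local register (a *fetch*).

**Lemma 3.1.** A program of length $\ell\ge1$ can be simulated with $O(\ell)$ layers, one head, and $D,D'=O(1)$. With ReLU attention the simulation is exact on all inputs. With softmax attention, one architecture achieves arbitrarily small error on every compact set.

The proof is in Appendix C.1. Next we run fast matrix multiplication on this machine. Its many intermediate products do not fit in the registers, so we generate them in groups.

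**Lemma 3.2.** Let $m\to\infty$, with $m\le n=m^{\nu+o(1)}$, $N=m^{O(1)}$ and $Jmn\le 8N$. Then $J$ products $U^\top V$ of $n\times m$ matrices can be computed by a program of length
$$\big(1+Jm^{\omega(\nu)}/N\big)\,m^{o(1)}.$$

The proof is in Appendix C.2.

### 3.2 Forecasting with Few Parameters

A Fourier transform in time reduces the autocovariances to $O(q)$ products of shape $d\times(T/q)\times d$. The rest of either forecast takes logarithmically many square products.

**Theorem 3.3 (Upper bound).** Under Assumption 2.3, let
$$\Lambda=d^{\mu(\nu)}+\frac{(dq)^{\omega}}{dT}.$$
For both attention types,
$$S(F_k)\le d^{o(1)}\Lambda\log(2k),\qquad S(F_\star)\le d^{o(1)}\Lambda .$$
The architectures have one head, and their width, MLP width and readout length are constant. With ReLU attention, one coordinate of the first token equals $F_k$ on every input.

The proof is in Appendix C.3. Since $\omega\le\min\{\omega(\nu),9/4\}$, we have $\Lambda=d^{\mu(\nu)+o(1)}$ whenever
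$$q=d^{o(1)}\qquad\text{or}\qquad dT\ge(dq)^{9/4}. \tag{3}$$

**Corollary 3.4 (Least squares).** Suppose Assumption 2.3 and (3) hold, and let $0<\epsilon<B_xB_w/2$. There is a ReLU any-variate transformer of size
$$d^{1/(4\nu)+o(1)}\log\!\big(2+\kappa\log(B_xB_w/\epsilon)\big)$$
whose output is within $\epsilon$ of $\phi^\top A^{-1}g$ whenever $\|\phi\|\le B_x$, $\|A^{-1}g\|\le B_w$, and the spectrum of $A$ lies in a given interval $[\lambda/\kappa,\lambda]$.

*Proof.* With $\eta=1/\lambda$, the error of $F_k$ is at most $B_xB_we^{-k/\kappa}$. Apply Theorem 3.3 with $k=\lceil\kappa\log(B_xB_w/\epsilon)\rceil$. ∎

**Remark 3.5.** Appending zero variates leaves $F_k$ unchanged. The same transformer therefore handles any smaller number of variates after padding.

## 4 Lower Bounds

### 4.1 Pairwise Networks

The only property of attention we use is that it sums functions of two tokens.

**Definition 4.1.** In a *pairwise network* of depth $L$ and width $D$, the tokens $h^0_1,\dots,h_N^0\in\mathbb R^D$ are arbitrary affine functions of $z$, and
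$$h^\ell_i=\sum_{j=1}^N\psi^\ell_{ij}(h^{\ell-1}_i,h^{\ell-1}_j).$$
The maps $\psi_{ij}^\ell$ are elementary programs of any length. The output is one coordinate of $h^L$. Again $\theta$ collects the real constants.

This class accommodates rotary encodings, masks, layer normalization and gated MLPs. Call $z$ *regular* if every denominator, and every argument of a ReLU or a logarithm, has constant sign in $\{+,0,-\}$ near $z$.

**Lemma 4.2.** At a regular point of a pairwise network, $R(\nabla^3f_\theta(z))\le12NLD^2$.

Convergence of functions does not usually imply convergence of derivatives. For a fixed architecture, however, o-minimality rules out the oscillations that could prevent it.

**Lemma 4.3.** Let $F$ be real analytic on $\mathbb R^{d\times T}$ and given by an elementary program. Suppose a fixed pairwise architecture satisfies $\inf_\theta\int_\Omega(f_\theta-F)^2=0$ on some nonempty open box $\Omega$. Then $\underline R(\nabla^3F(z))\le12NLD^2$ at every $z\in\mathbb R^{d\times T}$.

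The proofs are in Appendices C.4 and C.5.

### 4.2 Size Bounds for Any-Variate Transformers

By Lemma 4.3, it suffices to find one series at which the third derivative has large border rank. Put
$$m=\lfloor(d-1)/3\rfloor,\qquad n=\lfloor T/(3q)\rfloor-2m .$$

**Lemma 4.4.** Let $d\ge7$ and $T\ge12dq$. Let $F$ be $F_\star$, or $F_k$ with $k\ge d$. There is a series $z_0$ such that linear substitutions in the three arguments turn $\nabla^3F(z_0)$ into $q\odot\langle m,n,m\rangle$.

**Theorem 4.5 (Lower bound).** Under the hypotheses of Lemma 4.4, every any-variate architecture that attains $F$ satisfies
$$LMD^2\ \ge\ \frac{\underline R(q\odot\langle m,n,m\rangle)}{432\,dT}\ \ge\ \frac{q\,m^{\omega(\log_mn)}}{432\,dT}.$$
This holds for both attention types, every MLP width and every readout.

**Corollary 4.6 (Optimal size).** Suppose Assumption 2.3 and (3) hold, $k\ge d$, and $\log k=d^{o(1)}$. For both attention types,
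$$S(F_k)=d^{\,\omega(\nu)-1-\nu+o(1)},\qquad S(F_\star)=d^{\,\omega(\nu)-1-\nu+o(1)}.$$

The proofs are in Appendices C.6 and C.7. In this regime the lag affects the exponent only through $T/q$.

**Remark 4.7.** The lower bound needs approximation on only one open box, so it survives restriction to bounded, well-conditioned inputs. Of the polynomial $P$ in (1), it uses only that the degree is at least $m$. It therefore also covers momentum and Chebyshev iterations of that degree.

### 4.3 Example: Short and Long Series

For $q=1$ and $T=12d$, the optimal size is $d^{\omega-2+o(1)}\le d^{1/4+o(1)}$. Thus architectures of size $d^{o(1)}$ attain the Bayes risk **if and only if** $\omega=2$. Size $d^{1/4-\delta}$, for any fixed $\delta>0$, would prove $\omega<9/4$.

For $q=d$ and $T=d^4$, we have $\nu=3$. A transformer with at most $d^{1/12+o(1)}$ parameters then fits an autoregression with $d^2$ coefficients.

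## 5 Conclusion

Any-variate transformers do not need width $dq$ to fit autoregressions. For long gradient descent runs and for the Bayes forecast, their optimal size is set by rectangular matrix multiplication. The exponent is the same for ReLU and softmax attention.

**Limitations.** The lower bound concerns zero approximation error. Smaller architectures have positive error, but we do not estimate it, and it may be very small. In particular, we prove no lower bound for the fixed-accuracy guarantee of Corollary 3.4. Whether $\mu(\nu)>0$ is open. The constructions use real arithmetic, and their weights grow with the input size and, for softmax, with the accuracy. They do not keep the norm bound stated by Wu et al., and they inherit the large constants of fast matrix multiplication. Size is counted without weight sharing between layers.

# Supplementary Material

## A Related Works

**In-Context Regression and Forecasting.** Wu et al. (2025) rearrange a series into feature vectors and then apply the gradient descent construction of Bai et al. (2023). Newton-type constructions reduce the depth to logarithmic in $\kappa$ (Fu et al., 2024). These constructions keep a feature vector in each token, so their size is at least quadratic in the number of features. Gatmiry et al. (2024) bound depth in terms of conditioning, and Cole et al. (2025) prove a one-layer lower bound for dynamical systems. Our bounds concern the dependence on dimension at every depth.

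**Transformers and Computation.** Lemma 3.1 adapts the instruction-level simulations of Akyürek et al. (2023) and Giannou et al. (2023), and the parallel view of Sanford et al. (2024). Chen et al. (2024) prove multi-layer lower bounds for causal transformers of bounded precision. Saha et al. (2026) and Lin and Myrisiotis (2026) extract matrix products from derivatives of a transformer, to show that evaluating it is expensive. We bound what the derivatives of a narrow transformer can contain, which limits what it can represent.

**Algebraic Complexity.** Obtaining tensor rank bounds from derivatives goes back to Strassen, and Baur and Strassen (1983) used derivatives to show that determinants are as hard as matrix products. Counting the operations of attention in such an argument would cost $N^2$ per layer and give a trivial bound. Lemma 4.2 reduces this dependence to $N$. Our upper bound uses Yates's algorithm, split into independent parts in the spirit of Björklund and Kaski (2016). The determinant routine follows the approach of Kaltofen and Pan (1991) and Csanky (1976).

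## B Additional Theoretical Background

**Fact B.1** (Bürgisser et al., 1997). Border rank does not increase under linear substitutions in the three arguments. The forms of border rank at most $r$ are the common zeros of a set of polynomials.

**Fact B.2.** The exponent $\omega(\nu)$ is the same over $\mathbb R$ and $\mathbb C$. It is continuous, nondecreasing, and at least $1+\nu$. For $n\ge m\ge2$, the asymptotic sum inequality (Schönhage, 1981; Lotti and Romani, 1983) gives
$$\underline R(q\odot\langle m,n,m\rangle)\ge q\,m^{\omega(\log_mn)}.$$
For $\nu\ge1$, we have $\omega(\nu)\le1+\nu+1/(4\nu)$. See OpenAI (2026) for $\nu=1$, and Uznański (2026, Corollary 1.2) or Amanov et al. (2026, Theorem 1.2) in general.

**Fact B.3** (Wilkie, 1996; van den Dries, 1998). Call a set or function *definable* if it is first-order definable, with real constants, in $(\mathbb R,+,\times,<,\exp)$. Elementary programs are definable, as are derivatives and pointwise limits of definable families. This structure is o-minimal, which implies the following.

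1. A definable family of nonempty sets has a definable choice function.
2. A definable function of $\epsilon>0$ has a limit in $[-\infty,\infty]$ as $\epsilon\downarrow0$.
3. A definable set with empty interior is nowhere dense. A definable function on an open box is continuous on some smaller open box.
4. For an open box $\Omega$ and a finite definable partition of $(0,\epsilon_0)\times\Omega$, some part contains $(0,\epsilon_1)\times\Omega'$, with $\epsilon_1>0$ and $\Omega'$ a nonempty open box.

For item 4, take a compatible cell decomposition with $\epsilon$ as the last coordinate. Over an open cell in $\Omega$, the lowest band above zero is $\{0<\epsilon<\xi(z)\}$, with $\xi$ positive and continuous. This band contains the required product.

## C Proofs

### C.1 Proof of Lemma 3.1

Set the attention biases to zero. The processor number $i=(j-1)T+t-1$ is linear in the initial token. Since $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, an MLP can execute instructions of type 1 and clear scratch coordinates. Any bilinear form in $(h_i,h_{i'})$ can serve as a score.

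*ReLU attention.* Score $i-i'$ with value $1$ returns $i(i+1)/2$. Each token can therefore store $(1,i,i^2)$, which makes $(i-i')^2$ bilinear.

For $\alpha_i\in\{i,i^2\}$, score $\alpha_i-N^2(i-i')^2$ with value $u_{i'}$ returns $\alpha_iu_i$. Once $iu_i$ and $i^2u_i$ are stored, the score $u_i(1-(i-i')^2)$ is bilinear. If $u_i\ge0$, this score with value $v_{i'}$ returns $u_iv_i$. Splitting $u$ into positive and negative parts gives all products.

To fetch from address $a_i$, compute $a_i^2$ and use score $1-(a_i-i')^2$.

*Softmax attention.* An MLP computes $1\{i=0\}$ and $1\{i\le1\}$ exactly. Use value $1\{i'=0\}$ and score
$$B\,1\{i'\le1\}+(1+\xi u_i)\,1\{i'=0\}.$$
As $B\to\infty$, the output tends to $s(1+\xi u_i)$, where $s$ is the logistic function. Since $s''(1)\neq0$,
$$\frac{s(1+\xi u)+s(1-\xi u)-2s(1)}{\xi^2s''(1)}\longrightarrow u^2\qquad(\xi\to0).$$
Both limits are uniform on compact sets. This gives squares, including $i^2$, and products by polarization.

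To fetch, use score $B(2a_ii'-i'^2)$. It has a strict maximum at $i'=a_i$, which persists under sufficiently small errors in the registers. Each instruction thus extends continuously to a neighborhood of its valid states, and is approximated uniformly on compact subsets of that neighborhood. A finite composition of these approximations converges uniformly on compact sets of inputs. ∎

**Array operations.** We use the following routines. Each takes $(\log N)^{O(1)}$ instructions and $O(1)$ registers.

- Integers are compared by $1\{a\ge b\}=\mathrm{ReLU}(a-b+1)-\mathrm{ReLU}(a-b)$. Long division then gives quotients, remainders and digits of indices.
- Each processor can act as eight processors. To fetch, it splits the address, reads eight candidates and selects one. Arrays of up to $8N$ entries can therefore be stored.
- Transposing, shifting, padding, replicating, extracting blocks and permuting index digits each need only index arithmetic and fetches.
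- Sums and products along an axis are computed by doubling.
- A radix-two Fourier transform along an axis takes logarithmically many butterfly steps. A complex number occupies two registers. Each twiddle factor is a product of hard-wired constants selected by the bits of its exponent.

### C.2 Proof of Lemma 3.2

Fix $\delta\in(0,1)$. Take a large constant integer $a$, and put $a'=\lceil a^\nu\rceil\le a^{\nu+\delta}$ and $c=aa'$. There is a real bilinear algorithm for the product $U^\top V$ of $a'\times a$ matrices with $r\le a^{\omega(\nu)+\delta}$ multiplications. We may take $r$ to be a multiple of $c$: the rank is at least $c$, so padding at most doubles it.

View $U$, $V$ and the zero-padded product as vectors in $\mathbb R^c$. Grouping the multiplications gives $c\times c$ matrices with
$$U^\top V=\sum_{\iota=1}^{r/c}C_\iota\big[(A_\iota U)\circ(B_\iota V)\big],$$
where $\circ$ is the entrywise product. The $s$-th tensor power of this identity multiplies $a'^s\times a^s$ matrices. It has the same form, with $\iota\in[r/c]^s$ and $A_\iota=A_{\iota_1}\otimes\cdots\otimes A_{\iota_s}$, and likewise for $B_\iota$ and $C_\iota$.

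A team of $c^s$ processors evaluates one summand by applying the Kronecker factors one digit at a time. Each factor takes $c$ fetches, accumulated in one register. Its coefficients come from a constant-size table indexed by digits. One summand therefore takes polylogarithmically many instructions, and the number of registers does not depend on $\delta$.

Choose $s$ maximal with $a^s\le m$ and $a'^s\le n$. Then $a^s\ge m^{1-\delta-o(1)}$ and $a'^s\ge m^{\nu-o(1)}$. Each required product splits into at most $m^{2\delta+o(1)}$ block products, which we process in turn.

Give each of the $J$ products $K=\lfloor8N/(Jc^s)\rfloor\ge1$ teams. The teams divide the summands among themselves, accumulate their results, and finally add across teams. The number of rounds per block product is
$$\lceil(r/c)^s/K\rceil\le1+Jr^s/N\le1+Jm^{\omega(\nu)+\delta}/N .$$
The total length is at most $(1+Jm^{\omega(\nu)}/N)m^{3\delta+o(1)}$. Let $\delta\to0$ sufficiently slowly. ∎

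### C.3 Proof of Theorem 3.3

Call a product of matrices with all dimensions at most $2p$ a *square product*. Since $4p^2\le N$, Lemma 3.2 computes one in $(1+p^\omega/N)d^{o(1)}\le\Lambda d^{o(1)}$ instructions.

**Step 1: $A$ and $g$.** Write $x_t\in\mathbb R^d$ for the observation at time $t$, and let $\Gamma(h)=\sum_{t\in\mathbb Z}x_{t+h}x_t^\top$. Take a power of two $J\in[2q,4q)$. For $0\le r<\lceil T/q\rceil$ and $0\le s<J$, put
$$U_r(s)=x_{rq+s+1},\qquad V_r(s)=U_r(s)1\{s<q\}.$$
For $0\le h\le q$,
$$\Gamma(h)=\sum_r\sum_{s\in\mathbb Z/J}U_r(s+h)V_r(s)^\top,$$
because no nonzero term wraps around. A Fourier transform in $s$ reduces this to $J$ complex products of shape $d\times\lceil T/q\rceil\times d$. We have $Jd\lceil T/q\rceil\le8N$. Four applications of Lemma 3.2 therefore compute all $\Gamma(h)$ in $d^{\mu(\nu)+o(1)}$ instructions.

Now $g_{(j,i)}=\Gamma(i)_{1j}$. The matrix $\sum_{t\in\mathbb Z}\phi_t\phi_t^\top$ has $((j,i),(j',i'))$ entry $\Gamma(i'-i)_{jj'}$, where $\Gamma(-h)=\Gamma(h)^\top$. Subtracting the terms with $T<t\le T+q$ takes one square product and yields $A$.

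**Step 2: gradient descent.** The last column of
$$\begin{pmatrix}I-\eta A&\eta g\\0&1\end{pmatrix}^k$$
is $(P(A)g,1)$. Repeated squaring gives $F_k$ with $O(\log 2k)$ square products.

**Step 3: Toeplitz determinants.** For a $p\times p$ matrix $Y$, the vectors $v,Yv,\dots,Y^pv$ take $O(\log p)$ square products, by doubling the list. We call them a Krylov list.

Let $Y$ be Toeplitz. Let $Z$ be the shift with $Ze_i=e_{i+1}$ and $Ze_p=0$. Let $W$ satisfy $We_{i+1}=ie_i$ and $We_1=0$. Then $WZ-ZW=I-pe_pe_p^\top$, so
$$\operatorname{tr}Y^l=p\,e_p^\top Y^le_p+\operatorname{tr}\big(W(ZY^l-Y^lZ)\big).$$
The commutator $ZY-YZ$ vanishes outside its first row and last column. It thus equals $e_1u^\top+ve_p^\top$ for vectors $u,v$ that can be read off. Telescoping gives
$$\operatorname{tr}Y^l=p\,e_p^\top Y^le_p+\sum_{i+j=l-1}\big(u^\top Y^jWY^ie_1+e_p^\top Y^jWY^iv\big).$$
All traces with $l\le p$ follow from four Krylov lists, $O(1)$ further square products, and sums along antidiagonals.

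The elementary symmetric functions $c_l$ of the eigenvalues satisfy Newton's identities
$$c_0=1,\qquad c_l=\frac1l\sum_{i=1}^l(-1)^{i-1}\operatorname{tr}(Y^i)\,c_{l-i}.$$
The machine obtains $1/l$ as $\prod_{l'\in[p]\setminus\{l\}}l'$ times the hard-wired constant $1/p!$. The identities have the form $c=(1,0,\dots,0)^\top+Ec$, with $E$ strictly lower triangular. Also $(I-E)^{-1}=\prod_{2^j\le p}(I+E^{2^j})$. Hence $c_p=\det Y$ takes $O(\log p)$ square products. Reversing the rows gives the same bound for Hankel matrices.

**Step 4: the Bayes forecast.** We have $\det(G+gv^\top)=\det(G)(1+v^\top G^{-1}g)$. So (2) is an elementary function, of constant length, of the determinants of
$$G_\gamma,\qquad G_\gamma+gg^\top,\qquad G_\gamma+g\phi^\top.$$
Let $Y$ be one of these matrices multiplied by the cyclic permutation matrix. For $e\in\{0,1\}$, form the Hankel matrix $H_e=(e_1^\top Y^{i+j+e}e_1)_{0\le i,j<p}$.

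Then $H_e=K_1Y^eK_2$, where $K_1$ has rows $e_1^\top Y^i$ and $K_2$ has columns $Y^je_1$. At $z=0$, $Y$ is a nonzero multiple of the cyclic permutation, so $K_1$ and $K_2$ are invertible. Thus $\det H_0$ is a nonzero polynomial in $z$, and $\det Y=\det H_1/\det H_0$ almost everywhere.

Step 3 computes both Hankel determinants. A readout of constant length then evaluates (2). For almost every $z$, this readout is continuous at the values it receives.

**Step 5: mean square error.** By Lemma 3.1, one architecture of the stated size has a sequence of weights whose outputs converge almost everywhere to the forecast $F$. Clip the output to $[-B,B]$, using two ReLUs. By dominated convergence, the clipped outputs converge in $L^2$ to the clipped forecast.

Finally let $B\to\infty$. This is valid because $F\in L^2$: given $\gamma$, both $F_k$ and the label are polynomials in Gaussian variables, and $F_\star$ is a conditional expectation of the label. ∎

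### C.4 Proof of Lemma 4.2

Near a regular point, each ReLU can be replaced by the identity or by zero. Each undefined operation can be replaced by zero. We may therefore assume that the layer maps $h^\ell=\Psi_\ell(h^{\ell-1})$ are analytic near the points where they are evaluated.

Denote directional derivatives in $z$ by dots, and write $h=h^{\ell-1}$. The chain rule gives
$$\ddot h^\ell(u,v)=\Psi_\ell'\,\ddot h(u,v)+\Psi_\ell''[\dot h(u),\dot h(v)].$$
Each summand of output token $i$ depends on token $i$ and at most one other token. So coordinate $(i,c)$ of the last term is a linear combination of the products
$$\dot h_{j,a}(u)\dot h_{j,b}(v),\qquad \dot h_{i,a}(u)\lambda_{i,a,c}(v),\qquad \lambda_{i,a,c}(u)\dot h_{i,a}(v).$$
Here the linear form $\lambda_{i,a,c}$ collects the mixed derivatives with all tokens $j\ne i$. Each of the three families has $ND^2$ members per layer. By induction, every coordinate of every $\ddot h^\ell$ lies in the span of one set of $r=3NLD^2$ products of two linear forms.

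Differentiating again,
$$\begin{aligned}\dddot h^\ell(u,v,w)={}&\Psi_\ell'\,\dddot h(u,v,w)+\Psi_\ell'''[\dot h(u),\dot h(v),\dot h(w)]\\&+\Psi_\ell''[\ddot h(u,v),\dot h(w)]+\Psi_\ell''[\ddot h(u,w),\dot h(v)]+\Psi_\ell''[\ddot h(v,w),\dot h(u)].\end{aligned}$$
Unroll this recursion from $\dddot h^0=0$. The scalar $\nabla^3f_\theta[u,v,w]$ is then a sum over layers of a fixed linear functional applied to the last four terms.

Across all layers, the terms containing $\ddot h(u,v)$ can be grouped by the $r$ products above. Each product is multiplied by one linear form in $w$, so these terms have total rank at most $r$. The same holds for the other two placements.

In each monomial of a $\Psi_\ell'''$ term, two of the three factors belong to the same token. Assign each monomial to one such pair. There are three choices of arguments, $N$ tokens and $D^2$ pairs of coordinates. Grouping by the pair gives rank at most $3ND^2$ per layer.

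The total rank is at most $3r+3NLD^2=12NLD^2$. ∎

### C.5 Proof of Lemma 4.3

For every $\epsilon>0$, there is a $\theta$ such that $\{z\in\Omega:|f_\theta-F|>\epsilon\}$ contains no ball of radius $\epsilon$. This condition is definable, so Fact B.3(1) gives a definable choice $\theta(\epsilon)$. Put $e(\epsilon,z)=f_{\theta(\epsilon)}(z)-F(z)$.

Apply Fact B.3(4) to the partition by the signs of all gate arguments. After shrinking $\Omega$, every point of $\Omega$ is regular for all small $\epsilon$. In particular, $e(\epsilon,\cdot)$ is analytic there.

We claim that each partial derivative $u=\partial_z^\alpha e$ tends to zero as $\epsilon\downarrow0$, outside a nowhere dense subset of $\Omega$. We use induction on $|\alpha|$.

The limit of $u$ exists by Fact B.3(2). If the claim fails, Fact B.3(3) gives a box on which the limit exceeds some $2c>0$, after changing sign if necessary. Apply Fact B.3(4) to $\{u>c\}$ and its complement. The complement cannot be the selected part, so $u>c$ on some $(0,\epsilon_1)\times\Omega'$.

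If $\alpha=0$, this contradicts the choice of $\theta(\epsilon)$ for small $\epsilon$. Otherwise write $u=\partial_iv$. By induction, $v\to0$ on a box inside $\Omega'$. Take two points $z$ and $z+\rho e_i$ in that box, with $\rho>0$. Then $v(\epsilon,z+\rho e_i)-v(\epsilon,z)>c\rho$ for all small $\epsilon$, a contradiction. This proves the claim.

Hence $\nabla^3f_{\theta(\epsilon)}(z)\to\nabla^3F(z)$ on a nonempty open set. By Lemma 4.2, the border rank bound holds on that set. Each polynomial from Fact B.1, evaluated at $\nabla^3F(z)$, is an analytic function of $z$. It vanishes on an open set, and therefore everywhere. ∎

### C.6 Proof of Lemma 4.4

Choose disjoint groups $\mathcal A,\mathcal B,\mathcal C$ of $m$ covariates each. Divide the beginning of the time axis into $2m+n$ slots of length $3q$. Apart from covariate values at time $T$, we use only the first $2q$ positions of each slot. No row of $(X,y)$ then involves two slots, and no slot contributes to $\phi$. Covariate values at time $T$ enter only $\phi$. All unspecified entries are zero.

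Assign one slot to each covariate in $\mathcal A\cup\mathcal C$, and call the other $n$ slots *data slots*. The base series $z_0$ will vanish in the used positions of the data slots. Two of the three directions are supported there:

- $u_{a,r,s}$ is the value of $a\in\mathcal A$ at position $s\in[2q-1]$ of data slot $r$;
- $v_{b,r,s}$ is the value of $b\in\mathcal B$ at position $s\in[q]$ of data slot $r$.

For $0\le h<q$, put
$$E_{ab}(h)=\sum_{r=1}^n\sum_{s=1}^qu_{a,r,s+h}\,v_{b,r,s}.$$
It suffices to obtain the form
$$\sum_{a,b,h}E_{ab}(h)\,\tilde w_{b,a,h} \tag{4}$$
with free variables $\tilde w$. Indeed, let $\zeta$ be a primitive $q$-th root of unity, and substitute
$$u_{a,r,s}=\sum_{l=0}^{q-1}U^l_{ar}\zeta^{ls},\qquad v_{b,r,s}=\sum_{l=0}^{q-1}V^l_{rb}\zeta^{-ls},\qquad \tilde w_{b,a,h}=\frac1{q^2}\sum_{l=0}^{q-1}W^l_{ba}\zeta^{-lh}.$$
Summing over $s$ and $h$ turns (4) into $\sum_l\operatorname{tr}(U^lV^lW^l)$.

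**Gradient descent.** Define $z_0$ as follows, with positive numbers $\lambda_a,\lambda'_c$ chosen later.

- Each $a\in\mathcal A$ has value $\sqrt{\lambda_a}$ at position $q$ of its slot, and value $1$ at time $T$.
- Each $c\in\mathcal C$ has value $\sqrt{\lambda_c'}$ at position $q$ of its slot. The target has value $1$ at position $q+1$ of that slot.

The third direction $w_{b,c,h}$ is the value of $b\in\mathcal B$ at position $q-h$ of the slot of $c$. None of the directions changes $\phi$ or $y$.

View $X$ as a weighted bipartite graph between rows and features $(j,i)$. Its edges are base edges, which come from $z_0$, and $u$-, $v$- and $w$-edges. Let $t_a$ and $t_c$ be the rows at position $q+1$ of the corresponding slots. Then $\phi^\top(X^\top X)^lX^\top y$ is the total weight of the walks of length $2l+1$ from some $(a,1)$ to some $t_c$. The trilinear part counts the walks that use exactly one edge from each direction.

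In the base graph, $\{(a,1),t_a\}$ and $\{(c,1),t_c\}$ are connected components. Rows of data slots and features of $\mathcal B$ are isolated. Also, $t_a$ has no perturbation edges. A contributing walk must therefore do the following:

1. go from $(a,1)$ to $t_a$ and back, $i\ge0$ times;
2. take a $u$-edge to a row of a data slot;
3. take a $v$-edge to a feature $(b,h+1)$;
4. take a $w$-edge to a row, which must be some $t_c$ because only base edges remain;
5. go from $t_c$ to $(c,1)$ and back, $j\ge0$ times.

Such a walk has $l=i+j+1$. Writing $P(\lambda)=\sum_lP_l\lambda^l$, we obtain
$$\nabla^3F_k(z_0)[u,v,w]=\sum_{a,b,c,h}H_{ac}E_{ab}(h)\,w_{b,c,h},\qquad H_{ac}=\sum_{i,j\ge0}P_{i+j+1}\lambda_a^i(\lambda'_c)^j .$$

The matrix $(P_{i+j+1})_{0\le i,j\le k-2}$ is invertible. It vanishes below its antidiagonal, which has the constant entry $P_{k-1}\neq0$. Multiplying it on both sides by Vandermonde matrices on $k-1$ distinct positive nodes preserves invertibility. Since $k-1\ge m$, the result has an invertible $m\times m$ submatrix. Take its row and column nodes as $\lambda_a$ and $\lambda_c'$.

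Then $H$ is invertible, and the change of variables $\tilde w_{b,a,h}=\sum_cH_{ac}w_{b,c,h}$ gives (4).

**Bayes forecast.** Now define $z_0$ as follows.

- Each $a\in\mathcal A$ has value $1$ at position $q$ of its slot.
- One $c\in\mathcal C$ has value $1$ at position $q$ of its slot and at time $T$. The target has value $1$ at position $q+1$ of that slot.

Let $w_{b,a,h}$ be the value of $b\in\mathcal B$ at position $q-h$ of the slot of $a$. For all values of the directions, $\phi=g=e_{(c,1)}$ and $Ag=g$. Hence
$$\phi^\top G_\gamma^{-1}g=g^\top G_\gamma^{-1}g=\gamma/(1+\gamma).$$

The only part of $A$ that varies is the diagonal block on the features of $\mathcal A\cup\mathcal B$. Work modulo terms of degree at least two in any one of $u,v,w$. This block is then
$$\begin{pmatrix}I&\mathcal E+\mathcal W\\(\mathcal E+\mathcal W)^\top&0\end{pmatrix},$$
where $\mathcal E$ is bilinear in $(u,v)$ and $\mathcal W$ is linear in $w$. For $h\ge0$, their entries at $((a,i),(b,i+h))$ are $E_{ab}(h)$ and $w_{b,a,h}$. All other entries of $\mathcal W$ vanish.

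By the Schur complement formula, this block contributes to $\det(I+\gamma A)$ the factor
$$(1+\gamma)^{mq}\Big(1-\frac{2\gamma^2}{1+\gamma}\langle\mathcal E,\mathcal W\rangle\Big),\qquad \langle\mathcal E,\mathcal W\rangle=\sum_{a,b,h}(q-h)E_{ab}(h)\,w_{b,a,h}.$$
Thus $Z_\gamma=Z_\gamma(z_0)\big(1+\frac{\gamma^2}{1+\gamma}\langle\mathcal E,\mathcal W\rangle\big)$ modulo the same terms. Substituting into (2),
$$\nabla^3F_\star(z_0)[u,v,w]=\operatorname{Cov}\Big(\frac{\gamma}{1+\gamma},\frac{\gamma^2}{1+\gamma}\Big)\,\langle\mathcal E,\mathcal W\rangle,$$
where the covariance uses weights proportional to $\pi_\gamma Z_\gamma(z_0)$. Both functions of $\gamma$ are strictly increasing, and there are at least two atoms. The covariance is therefore positive. Rescaling each $w_{b,a,h}$ gives (4). ∎

### C.7 Proofs of Theorem 4.5 and Corollary 4.6

Give each token an accumulator in $\mathbb R^D$ and one coordinate for a softmax denominator. Each head takes at most two pairwise layers. The first computes the denominator, and the second adds the head's output to the accumulator. One more layer applies the residual connection and the MLP, and clears the accumulator. A final layer applies the readout.

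The transformer is thus a pairwise network of width $2D+1\le3D$ and depth at most $L(2M+1)+1\le4LM$. The data density is bounded below on any bounded box, so attaining $F$ implies the hypothesis of Lemma 4.3. By Lemma 4.4 and Fact B.1,
$$\underline R(q\odot\langle m,n,m\rangle)\le12\cdot dT\cdot4LM\cdot9D^2=432\,dT\,LMD^2 .$$
Fact B.2 gives the second inequality of Theorem 4.5.

Under Assumption 2.3, $m=d^{1+o(1)}$ and $T/(6q)\le n\le T/(3q)$. Hence $\log_mn\to\nu$. By continuity of $\omega(\cdot)$, the lower bound equals
$$\frac{d^{\,\omega(\nu)+o(1)}}{d\cdot(T/q)}=d^{\,\mu(\nu)+o(1)}.$$
Theorem 3.3 and (3) give the matching upper bound. ∎
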